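# How Fast Can Decentralized Stochastic Minimax Optimization Algorithms Converge under the Two-Sided PL Condition?

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized finite-sum minimax problems can be solved at a linear rate under the two-sided Polyak–Łojasiewicz (PL) condition, but the best possible rate has been unknown. Consider $K$ workers with $n$ samples each, condition number $\kappa$ and initial gap $\Delta$. We prove that the optimal sample complexity per worker is

$$
\Theta\Big(n+\Big(\kappa^2+\frac{\kappa^2\min\{\sqrt{nK},\kappa^{3/2}\}}{K}+\frac{n}{\log(2nK)}\Big)\log\frac{\Delta}{\epsilon}\Big).
$$

The algorithm attaining it uses $O((D+\kappa^2/\sqrt{1-\lambda})\log(\Delta/\epsilon))$ communication rounds, where $D$ is the diameter and $1-\lambda$ is the spectral gap. This is optimal on lines, rings and grids. The lower bounds hold for arbitrary randomized algorithms and individually smooth components.

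## 1 Introduction

Robust learning and AUC maximization on distributed data lead to the problem

$$
\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}} f(x,y)\triangleq\frac1K\sum_{k=1}^K\frac1n\sum_{i=1}^n f_i^{(k)}(x,y). \tag{1}
$$

Worker $k$ holds $f^{(k)}_1,\dots,f^{(k)}_n$ and talks only to its neighbors in a graph. We write $N=nK$. Convexity and concavity are replaced by a PL inequality in each variable.

Zhang, Jiang, Zheng, Tan, Shi and Gao [1] proved that their DSVRGDA algorithms solve (1) at a linear rate. Their bounds grow like $\kappa^3/(1-\lambda)^2$ and do not improve with more workers. Even on one machine, Chen, Yao and Luo [3] left the optimal complexity open. We therefore ask: *how many samples and communication rounds does problem (1) require?*

### 1.1 Contributions

Define

$$
\mathcal S=\kappa^2+\frac{\kappa^2\min\{\sqrt N,\kappa^{3/2}\}}{K}+\frac{n}{\log(2N)} .
$$

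The table omits a common factor $\log(\Delta/\epsilon)$ and one initial pass over the data.

| Method | Samples per worker | Rounds |
|---|---|---|
| DSVRGDA [1] | $n+\sqrt n\kappa^3/(1-\lambda)^2$ | $D+\kappa^3/(1-\lambda)^2$ |
| SPIDER-GDA [3], $K=1$ | $n+\sqrt n\kappa^3$ | – |
| AccSPIDER-GDA [3], $K=1$ | $(n\kappa+\sqrt n\kappa^2)\log(\kappa/\epsilon)$ | – |
| Corollary 1 | $\mathcal S$ | $D+\kappa^2\min\{D,(1-\lambda)^{-1/2}\}$ |
| Lower bound, Theorem 2 | $\mathcal S$ | $\kappa^2D$ on lines, rings and grids |

- We give an algorithm that improves the dependence on $\kappa$, $K$, $n$ and the spectral gap at once. Its $\sqrt N$ factor stops growing at $N=\kappa^3$. For example, when $K=1$ and $n=\kappa^{7/2}$, halving the gap costs $O(\kappa^{7/2})$ samples, against $\tilde O(\kappa^{9/2})$ in [3].
- We prove a matching sample lower bound for all $n$, all $K$ and all sufficiently large $\kappa$, with no logarithmic gap. For $K=1$ it answers the question of [3] when the two PL constants are equal.
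- We prove a communication lower bound that allows arbitrary messages. On lines, rings and grids, our algorithm is optimal in both resources simultaneously.

## 2 Related Works

### 2.1 Minimax Optimization

Linear convergence under the two-sided PL condition is due to [2], and the finite-sum rates were improved in [3]. The method of [7] adapts to weak coupling but remains cubic in $\kappa$ in the worst case.

Our local update and potential function are those of smoothed gradient descent ascent [4, 5]. With exact gradients, restarting that method gives $O(\kappa^2\log(1/\epsilon))$ iterations, as recorded in [6]. Our estimator combines SARAH [16] with nested reference points [17]. The new algorithmic step is a periodic reset of the dual variable.

Lower bounds for PL minimization appear in [9, 10, 11]. Pan and Li [8] prove a deterministic lower bound for one-sided PL games. Our construction borrows four ideas:

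- dual chains scaled by a perspective transform [8];
- spreading a weak signal over all components [11];
- random hidden directions [18];
- Lipschitz shift maps without approximate fixed points [19, 23], used in the spirit of query lower bounds for fixed points [20].

The term $n/\log(2N)$ of the lower bound is already necessary for minimization [11].

### 2.2 Decentralized Optimization

Besides [1], a decentralized multi-step method for two-sided PL problems was analyzed in [12], without variance reduction. One-sided PL problems, where rates are sublinear, are treated in [13]. Near-optimal bounds for decentralized PL minimization are given in [10].

We combine gradient tracking with Chebyshev mixing, as in [10, 15]. Chebyshev mixing and the use of distant groups of workers in lower bounds follow [14].

## 3 Preliminaries

**Definition 1.** A function $h$ is $\mu$-PL if it attains its minimum and $\|\nabla h\|^2\ge2\mu(h-\min h)$ everywhere.

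We use the assumptions of [1].

**Assumption 1.** All functions $f(\cdot,y)$ and $-f(x,\cdot)$ are $\mu$-PL, and $f$ has a saddle point, with value $f^*$.

**Assumption 2.** Each $\nabla f_i^{(k)}$ is $L$-Lipschitz. We set $\kappa=L/\mu$.

**Assumption 3.** The mixing matrix $W$ is symmetric, doubly stochastic and supported on the graph. Its second largest absolute eigenvalue is $\lambda<1$.

Write $z=(x,y)$ and

$$
g(x)=\max_y f(x,y),\qquad \underline g(y)=\min_x f(x,y),\qquad \mathcal G(z)=g(x)-\underline g(y).
$$

The initial point satisfies $\mathcal G\le\Delta$. The gap $\mathcal G$ dominates both errors used in [1], namely $g-f^*$ and $g-f$.

By [22, Lemma A.5], $g$ is $2\kappa L$-smooth, and $\nabla g(x)=\nabla_xf(x,y)$ for every maximizer $y$. Hence $\|\nabla g(x)\|^2\ge2\mu(g(x)-\underline g(y))\ge 2\mu(g(x)-f^*)$, so $g$ is $\mu$-PL.

In a *computation step*, each worker may query the value and gradient of one of its components at one point. In a *round*, neighbors exchange messages. The sample and communication complexities are deterministic, dimension-independent bounds on the numbers of steps and rounds.

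The symbols $c,C,\lesssim,\gtrsim,\asymp$ refer to absolute constants.

## 4 Decentralized Minimax Optimization Algorithm

We rescale to $L=1$. By decreasing $\mu$, we may assume that $\kappa$ exceeds a large constant.

Let $\mathbf W$ be a mixing operation that preserves averages and contracts deviations from the average by a small constant $\varsigma\le1/2$. A Chebyshev polynomial in $W$ does this in $O((1-\lambda)^{-1/2})$ rounds [14]. Exact averaging on a spanning tree does it in $O(D)$ rounds. We use the cheaper one and set $\mathbf W^+=\mathbf W^{1+\lceil\log_2\kappa\rceil}$.

Let $\mathcal D_b^{(k)}(z,z')$ be the average of $\nabla f_i^{(k)}(z)-\nabla f_i^{(k)}(z')$ over $b$ independent uniform indices. If $b\ge n$, it is the exact local average. Set

$$
b=\big\lceil C_b\min\{\sqrt N,\kappa^{3/2}\}/K\big\rceil .
$$

All workers share a snapshot $\tilde z=(\tilde x,\tilde y)$ and an estimate $\tilde\phi$ of $\nabla f(\tilde z)$. Each also keeps an iterate $z$ and a proximal center $a$. Worker superscripts are omitted below.

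**Procedure Run$(R,\beta,H)$.** Put $B=R\lceil C_bH/K\rceil$. For $r=0,\dots,R-1$:

1. Compute
$$
\phi_r=\begin{cases}\tilde\phi+\mathcal D_B(z_0,\tilde z),&r=0,\\ \tilde\phi+\mathcal D_n(z_r,\tilde z),&r\text{ a positive multiple of }\lceil n/b\rceil,\\ \phi_{r-1}+\mathcal D_b(z_r,z_{r-1}),&\text{otherwise.}\end{cases}
$$
2. Set $u_0=\mathbf W^+\phi_0$, and $u_r=\mathbf W(u_{r-1}+\phi_r-\phi_{r-1})$ for $r\geq1$.
3. Set $(z_{r+1},a_{r+1})=\mathbf W(x',y',a')$, where
$$
x'=x_r-\eta\big(u_{r,x}+2(x_r-a_r)\big),\qquad y'=y_r+\tfrac\eta4u_{r,y},\qquad a'=a_r+\beta(x'-a_r).
$$

Return $\mathbf W^+(z_R,a_R)$.

**Procedure Reset$(H)$.** Set $z=(a,\tilde y)$. Then call Run$(\lceil C_1\kappa\rceil,0,H)$ a total of $\lceil2\log_2\kappa\rceil$ times.

**Algorithm 1.** Let $I=1$ if $N\le\kappa^{7/2}$, and $I=\lceil\frac1{14}\log_2N\rceil$ otherwise. In stage $s=0,1,\dots$:

1. If $I$ divides $s$, compute $\tilde\phi_s=\nabla f(\tilde z_s)$. Otherwise set
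$$
\tilde\phi_s=\tilde\phi_{s-1}+\frac1K\sum_k\mathcal D^{(k)}_{B'}(\tilde z_s,\tilde z_{s-1}),\qquad B'=\lceil C_b\kappa^32^I/K\rceil .
$$
Both cases use one exact average.
2. Set $a=\tilde x_s$. Repeat $\lceil C_2\sqrt\kappa\rceil$ times: call Reset$(\kappa^{3/2})$, then Run$(\lceil\kappa^{3/2}\rceil,c_0/\kappa,\kappa^{3/2})$.
3. Call Reset$(\kappa^2)$, and let $\tilde x_{s+1}$ be the exact average of the local $x$.
4. Obtain $\tilde y_{s+1}$ by applying steps 2 and 3 to $-f$, with the players exchanged and the same snapshot.

## 5 Convergence Rate

Let

$$
F(z;a)=f(z)+\|x-a\|^2,\qquad \underline F(y;a)=\min_xF,\qquad \mathcal M(a)=\min_x\{g(x)+\|x-a\|^2\}.
$$

We use the potential functions

$$
U=(F-\underline F)+(\mathcal M-\underline F),\qquad \mathcal P=\mathcal M-f^*+U .
$$

Mixing preserves averages. The averaged iterates therefore follow step 3 of Run with the gradient $\nabla f(\bar z_r)+e_r$, where $e_r=\bar\phi_r-\nabla f(\bar z_r)$.

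**Proposition 1.** *Let $\eta$ and $c_0$ be small constants. One such update with error $e$ satisfies*

$$
U(z^+;a)\le U(z;a)-c\big(U(z;a)/\kappa+\|z^+-z\|^2\big)+C\|e\|^2. \tag{2}
$$

*If $\beta=c_0/\kappa$, it also satisfies*

$$
\mathcal P^+\le\mathcal P-c\big(\mathcal P/\kappa^2+\|z^+-z\|^2+\kappa\|a^+-a\|^2\big)+C\|e\|^2. \tag{3}
$$

**Remark 1.** Inequality (3) tolerates a squared error of order $\Delta/\kappa^2$. Within squared distance $\kappa\Delta$ of the snapshot, $O(\kappa^3)$ samples give this accuracy, however large $N$ is. The center stays in that region automatically, but $y$ may drift out of it. The resets bring it back.

**Theorem 1.** *Under Assumptions 1–3, with suitable absolute constants, Algorithm 1 satisfies $\mathbb E\,\mathcal G(\tilde z_s)\le2^{-s}\Delta$ for all $s$.*

**Corollary 1.** *Algorithm 1 gives every worker a point with $\mathbb E\,\mathcal G\le\epsilon$, for any $\epsilon\le\Delta/2$. Its sample and communication complexities are*

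$$
O\Big(n+\mathcal S\log\frac\Delta\epsilon\Big)\qquad\text{and}\qquad O\Big(\Big(D+\kappa^2\min\Big\{D,\frac1{\sqrt{1-\lambda}}\Big\}\Big)\log\frac\Delta\epsilon\Big).
$$

The proofs are in Appendix A.

## 6 Lower Bounds

**Theorem 2.** *There are absolute constants $\kappa_0,c>0$ with the following property. Fix $n$, a connected graph on $K$ workers, $\kappa\ge\kappa_0$ and $\epsilon\le c\Delta$. Suppose a randomized algorithm returns, at a designated worker, a point with $\mathbb E\,g(x)-f^*\le\epsilon$ on every instance satisfying Assumptions 1–2 and $\mathcal G(0)\le\Delta$. Then:*

1. *Its sample complexity is $\Omega(n+\mathcal S\log(\Delta/\epsilon))$.*
2. *If two sets of at least $K/4$ workers are at distance $D'$, its communication complexity is $\Omega(D'\kappa^2\log(\Delta/\epsilon))$.*

**Remark 2.** On lines, rings and square grids with the usual lazy weights, $D'\asymp D\asymp(1-\lambda)^{-1/2}$. Both bounds of Corollary 1 are then tight. The sample bound is tight on every graph. We do not claim that the round bound is tight on every graph.

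The proof is in Appendix B.

## 7 Conclusion

We determined the sample complexity of problem (1), and its communication complexity on standard poorly connected networks, up to constant factors. One algorithm attains both. The lower bounds use high dimension, and we made no attempt to optimize constants.

## Appendix A. Proofs for Section 5

### A.1 Proof of Proposition 1

Let $x_y$ and $\hat x$ be the minimizers defining $\underline F$ and $\mathcal M$. Both problems are $1$-strongly convex. Thus $x_y$ is $1$-Lipschitz in $y$, both minimizers are $2$-Lipschitz in $a$, and $U$ and $\mathcal P$ are $O(1)$-smooth. Also,

$$
\tfrac12\|x-x_y\|^2\le F-\underline F,\qquad \tfrac12\|\hat x-x_y\|^2\le F(\hat x,y;a)-\underline F\le\mathcal M-\underline F. \tag{4}
$$

In particular, $\|x-\hat x\|^2\le4U$.

Since $\nabla_y\underline F=\nabla_yf(x_y,y)$, we have $\|\nabla_y\underline F-\nabla_yF\|\le\|\nabla_xF\|$. The PL condition gives

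$$
\|\nabla_y\underline F\|^2\ge2\mu\big(g(x_y)+\|x_y-a\|^2-\underline F\big)\ge2\mu(\mathcal M-\underline F).
$$

Hence $U\lesssim\kappa\|\nabla_zF\|^2$.

For $e=0$, the first-order change of $U$ is at most

$$
-\eta\|\nabla_xF\|^2-\tfrac\eta4\|\nabla_yF\|^2+\tfrac\eta2\|\nabla_xF\|\|\nabla_yF\|\le-\tfrac\eta8\|\nabla_zF\|^2.
$$

Smoothness and Young's inequality give $U(z^+;a)\le U-c\|\nabla_zF\|^2+C\|e\|^2$. Since $\|z^+-z\|^2\lesssim\|\nabla_zF\|^2+\|e\|^2$, this proves (2).

Next, $\nabla_a\mathcal P=2(a-x)+4(x_y-\hat x)$. By (4), the update of $a$ changes $\mathcal P$ by at most $-\beta\|x^+-a\|^2+C\beta U(z^+;a)$. As $\nabla g(\hat x)=2(a-\hat x)$ and $g$ is PL,

$$
\mathcal M(a)-f^*\le(1+2\kappa)\|\hat x-a\|^2\lesssim\kappa\big(\|x^+-a\|^2+U(z^+;a)\big).
$$

For small $c_0$, the decrease in (2) absorbs the terms $\beta U(z^+;a)$. This proves (3). ∎

### A.2 The error of one run

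Let $\operatorname{dev}(w)=\mathbb E\frac1K\sum_k\|w^{(k)}-\bar w\|^2$. For one call of Run, define

$$
d_r=\operatorname{dev}(z_r,a_r),\qquad S=\sum_r\mathbb E\|\bar z_{r+1}-\bar z_r\|^2,\qquad \mathcal E=\sum_r\mathbb E\|e_r\|^2 .
$$

Put $\rho^2=\mathbb E\|\bar z_0-\tilde z\|^2$ and $\sigma^2=\mathbb E\|\tilde\phi-\nabla f(\tilde z)\|^2$.

**Lemma 1.** *Fix $\epsilon_0>0$. If $\varsigma$ and $1/C_b$ are small enough, then*

$$
\mathcal E\le\epsilon_0(S+\rho^2/H)+C(d_0+R\sigma^2).
$$

*Moreover, the output has deviation at most $\epsilon_0\kappa^{-2}(S+d_0+\rho^2/\kappa^2)$.*

*Proof.* Let $S'$ be the analogue of $S$ for the local iterates, averaged over workers. Then $S'\le S+4\sum_rd_r$.

An ordinary increment of $\phi$ has norm at most $\|z_r-z_{r-1}\|$. A refresh also removes the sampling error of the preceding epoch. Refreshes occur only if $B\ge bR\geq n$, in which case the initial batch is exact. So the removed error has second moment at most the expected sum of squared steps in that epoch. The expected squared increments of $\phi$, averaged over workers, therefore sum to $O(S')$.

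Mixing gives

$$
\begin{aligned}
d_{r+1}&\le C\varsigma^2\big(d_r+\operatorname{dev}(u_r)\big),\\
\operatorname{dev}(u_r)&\le2\varsigma^2\big(\operatorname{dev}(u_{r-1})+\operatorname{dev}(\phi_r-\phi_{r-1})\big),\\
\operatorname{dev}(u_0)&\le\varsigma^2\kappa^{-2}(\rho^2+d_0).
\end{aligned}
$$

Summing and absorbing terms yields $\sum_{r\ge1}d_r\le C\varsigma^2(S+d_0+\rho^2/\kappa^2)$. The final application of $\mathbf W^+$ now gives the second claim.

The error $e_r$ is the sum of the snapshot error, a consensus error of second moment at most $d_r$, and the averaged sampling error. Sampling errors are martingale differences across workers and iterations. Thus

$$
\mathcal E\lesssim R\sigma^2+\sum_rd_r+\frac{R(\rho^2+d_0)}{BK}+\frac{\min\{R,\lceil n/b\rceil\}}{bK}S' .
$$

Here $R/(BK)\le1/(C_bH)$ and $H\le\kappa^2$. The last fraction is at most $2/C_b$, because $R\le2\kappa^{3/2}$. ∎

### A.3 Proof of Theorem 1

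Consider a stage with $\mathbb E\,\mathcal G(\tilde z)\le\Delta_s=2^{-s}\Delta$ and $\sigma^2\le\epsilon_0\Delta_s/\kappa^2$. Potentials below are expectations at the averaged iterates. We show by induction that every run starts with

$$
\rho^2\le C_3\kappa\Delta_s,\qquad d_0\le\epsilon_0\Delta_s/\kappa,\qquad \mathcal M-f^*\le\Delta_s. \tag{5}
$$

This holds for the first run. We choose $C_1,C_2,C_3$ in this order, and then $\epsilon_0$ so that $\delta=C_3\epsilon_0$ is small. Under (5), Lemma 1 gives

$$
\mathcal E\le\epsilon_0S+C\nu_H,\qquad \nu_H=\delta\kappa\Delta_s/H.
$$

*Resets.* At $z=(a,\tilde y)$ we have $\underline F\ge\underline g(\tilde y)$ and $F-\underline F\le\frac32\|a-x_{\tilde y}\|^2$. Also $\|a-\hat x\|^2\le\mathcal M-f^*$. With (4), these give $U\lesssim\mathcal M-\underline g(\tilde y)\le 2\Delta_s$.

Summing (2) over one short run gives $S\lesssim U_{\rm in}+\nu_H$. Unrolling (2) then gives $U_{\rm out}\le U_{\rm in}/4+C\nu_H$, if $C_1$ is large and $\epsilon_0$ is small. A reset therefore ends with $U\lesssim\nu_H$.

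By Cauchy–Schwarz, its root-mean-square displacement from $(\bar a,\tilde y)$ is always at most

$$
C\sum_{i\le\lceil2\log_2\kappa\rceil}\sqrt{\kappa(4^{-i}\Delta_s+\nu_H)}\lesssim\sqrt{\kappa\Delta_s}. \tag{6}
$$

*Long runs.* Let $\Sigma=S+\kappa\sum_r\mathbb E\|\bar a_{r+1}-\bar a_r\|^2$. Inequality (3) implies $\mathcal P_r\ge\mathcal P_R-C\mathcal E$ for every $r$. Summing (3) and using this bound gives

$$
(1+c/\sqrt\kappa)\mathcal P_R+c\Sigma\le\mathcal P_0+C\delta\Delta_s/\sqrt\kappa .
$$

Let $m_j$ be the value of $\mathcal M-f^*$ before the $j$-th long run. A reset does not change $\bar a$, so

$$
(1+c/\sqrt\kappa)m_{j+1}+c\Sigma_j\le m_j+C\delta\Delta_s/\sqrt\kappa .
$$

For large $C_2$ and small $\delta$, all $m_j$ are at most $\Delta_s$, the final value is at most $\Delta_s/8$, and $\sum_j\Sigma_j\lesssim\Delta_s$.

*Closing the induction.* The center makes $O(\kappa^2)$ steps, so Cauchy–Schwarz gives $\mathbb E\|\bar a-\tilde x\|^2\lesssim\kappa\Delta_s$. Together with (6), this gives the first bound in (5), with a constant that does not depend on $C_3$. Every run has $S\lesssim\Delta_s$, so Lemma 1 gives the second bound.

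*Output.* The last reset ends with $\mathbb E\|\bar x-\hat x\|^2\le4U\lesssim\delta\Delta_s/\kappa$. Since $g$ is $2\kappa$-smooth, $\sqrt{g-f^*}$ is $\sqrt\kappa$-Lipschitz. Using $g(\hat x)\le\mathcal M$,

$$
\mathbb E\,g(\bar x)-f^*\le\tfrac32\cdot\tfrac{\Delta_s}{8}+C\delta\Delta_s\le\Delta_s/4 .
$$

Symmetrically, $f^*-\mathbb E\,\underline g(\tilde y_{s+1})\le\Delta_s/4$. Hence $\mathbb E\,\mathcal G(\tilde z_{s+1})\le\Delta_{s+1}$.

We have also shown $\mathbb E\|\tilde z_{s+1}-\tilde z_s\|^2\lesssim\kappa\Delta_s$. Summing over the stages since the last exact gradient, the next snapshot has

$$
\sigma^2\le \frac{C\kappa2^I\Delta_{s+1}}{B'K}\le\frac{\epsilon_0\Delta_{s+1}}{\kappa^2}.
$$

This completes the induction over stages. ∎

### A.4 Proof of Corollary 1

A stage uses $O(\kappa^2)$ applications of $\mathbf W$ and $O(1)$ exact averages. This gives the round bound.

A stage has $O(\kappa^2)$ iterations, each costing $O(b)$ samples after amortizing the refreshes. An initial batch costs

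$$
O(\min\{n,B\})\lesssim R+\min\{\sqrt N,\kappa^{3/2}\}\sqrt{RH}/K .
$$

There are $O(\sqrt\kappa)$ runs with $RH\asymp\kappa^3$ and $O(\sqrt\kappa\log\kappa)$ runs with $RH\asymp\kappa^{5/2}$. All of this costs $O(\mathcal S)$.

If $N\le\kappa^{7/2}$, a snapshot costs $n\le\mathcal S$. Otherwise, after the first pass, the amortized cost of a snapshot is

$$
O(n/I+1+N^{13/14}/K)=O(1+n/\log(2N)).\qquad∎
$$

## Appendix B. Proof of Theorem 2

Notation in this appendix is local, and $k$ indexes levels of the construction. *Smooth* means that the gradient is $O(1)$-Lipschitz.

We construct instances with smooth components and PL constant $\Omega(1/\kappa)$. Dividing $\kappa$ by a constant and rescaling arguments and values then gives the prescribed $L,\mu,\Delta$.

### B.1 Building blocks

Let $\chi(s)=3s^2-2s^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Let $\omega(s)=1-\chi(s-1)$, so that $\omega=1$ for $s\le1$ and $\omega=0$ for $s\ge2$. Note that

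$$
\chi+\chi'\gtrsim\sqrt\chi,\qquad 1-\chi+\chi'\gtrsim\sqrt{1-\chi}. \tag{7}
$$

Write $s\sqcap s'=ss'/(s+s')$. For a unit vector $\theta\in\mathbb R^d$, called a *key*, let $\cos z=\langle\theta,z\rangle/\|z\|$. We say that $z$ *misses* $\theta$ if $z=0$ or $\cos z<1/8$.

For $\ell\ge1$, define

$$
r(z)=\big(\langle\theta,z\rangle-\|z\|/8\big)_+,\qquad b(z)=\|z\|^2\omega(4\cos z),\qquad \tau(z)=-\langle\theta,z\rangle\,\omega(20\|z\|),
$$

$$
\gamma_\ell(z)=\ell+\varpi-4\psi\cdot(\ell\sqcap\varpi),
$$

where

$$
\psi=(2\cos z-1)_+^2,\qquad \varpi=\|z\|^2/\ell+(1-1/\ell)\big(\sqrt{1+\|z\|^2}-1\big).
$$

Each block of variables will have a key, and these functions always use the key of their block. Expressions with a zero denominator are defined by continuity.

We verify smoothness by bounding second derivatives along unit-speed lines, where they exist piecewise. Dots denote these derivatives. Four rules suffice.

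- **(S1)** If $q\ge0$ is smooth, then $|\dot q|\lesssim\sqrt q$. Hence $\rho=\sqrt q$ satisfies $\dot\rho^2+\rho|\ddot\rho|\lesssim1$.
- **(S2)** A $1$-homogeneous function of smooth $q_1,q_2\ge0$ is smooth if its gradient is Lipschitz on $q_1+q_2=1$. Indeed, its second partials are $O(1/(q_1+q_2))$, and (S1) applies.
- **(S3)** Suppose $H(\rho,z)$ is smooth and $|\partial_\rho H|\lesssim\rho$. After substituting a function for $\rho$, its second derivative is $O(\dot\rho^2+\rho|\ddot\rho|+\|\dot z\|^2)$. This covers $\rho^2p(z/\rho)$ for a fixed, compactly supported, smooth $p$.
- **(S4)** If $q$ is smooth and $0\le q\lesssim\|z\|^2$, then $q$ times a fixed $C^{1,1}$ function of $\cos z$ is smooth.

In particular, $r^2$, $b$ and $\gamma_\ell$ are smooth.

**Lemma 2.** *Let $\rho,E_0\ge0$, $E=b(z-\rho\theta)+E_0$ and $P=\rho^2\sqcap E$. Let $\mathbf d=\theta-z_\perp/\|z_\perp\|$, where $z_\perp$ is the part of $z$ orthogonal to $\theta$. If $z_\perp=0$, let $\mathbf d=\theta$.*

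1. *Along $\mathbf d$, the derivative of $b(z-\rho\theta)$ is at most $-c\sqrt{b(z-\rho\theta)}$, and that of $r(z)^2$ is nonnegative.*
2. *$P\lesssim(\partial P/\partial E)^2E+b(z)+E_0$.*
3. *If $E_0=0$, then $dP/d\rho=\beta+O(r(z))$ for some $\beta\ge\rho/25$.*

*Proof.* (1) The direction $\mathbf d$ is unchanged by translation along $\theta$, so take $\rho=0$. With $\hat z=z/\|z\|$,

$$
\nabla b=\|z\|\big[2\omega\hat z+4\omega'\cdot(\theta-\hat z\cos z)\big].
$$

Where $\omega\ne0$, we have $\cos z\le1/2$ and $\langle\hat z,\mathbf d\rangle\le-1/3$. Where $\omega'\neq0$, we have $\langle\theta-\hat z\cos z,\mathbf d\rangle\ge3/4$. Now apply (7). For $r^2$, note that $\langle\theta-\hat z/8,\mathbf d\rangle>0$.

(2) If $E\le C\rho^2$, then $\partial P/\partial E\gtrsim1$, and $P\le E$. Otherwise, since $\sqrt b$ is Lipschitz, $b(z)+E_0\gtrsim\rho^2\ge P$.

(3) Write $E'=dE/d\rho$. Then $dP/d\rho=(2\rho E^2+\rho^4E')/(\rho^2+E)^2$.

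If $\cos z\le1/4$, then $E=\|z-\rho\theta\|^2\ge15\rho^2/16$ and $E'\ge-\sqrt E/2$. If $\rho\ge2\|z\|$, then $E\ge\rho^2/4$ and $E'\ge0$. In both cases $dP/d\rho\ge\rho/25$.

In the remaining case $r(z)\ge\|z\|/8\ge\rho/16$, while $|dP/d\rho|\lesssim\sqrt P\le\rho$ by (S1) and (S2). ∎

Call $z$ *empty* if $\|z\|\le1/20$.

**Lemma 3.** *The function $\gamma_\ell$ has a unique zero $p$. It is a positive multiple of $\theta$ with $\ell/2\le\|p\|\le\ell$, and $p=\theta$ if $\ell=1$. Moreover:*

1. *$\gamma_\ell\asymp\|z-p\|^2/\ell$ and $\gamma_\ell\le\ell+\|z\|^2$.*
2. *If $z$ is not empty, then $\|\nabla\gamma_\ell\|\gtrsim\|z-p\|/\ell$.*
3. *If $z$ is empty and $\beta\ge0$, then $\|\nabla\gamma_\ell-\beta\theta\|\gtrsim\|z\|+\beta$.*

*Proof.* Put $s=\varpi/\ell$, and let $\alpha$ be the angle between $z$ and $\theta$. Then

$$
\gamma_\ell=\ell\,\frac{(1-s)^2+4(1-\psi)s}{1+s}.
$$

As a function of $\|z\|$, $\varpi$ is convex, and $\varpi'\asymp\varpi/\|z\|\asymp\min\{\|z\|,1\}+\|z\|/\ell$. It reaches the value $\ell$ between $\ell/2$ and $\ell$. Consequently,

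$$
\min\{1,|s-1|+\alpha\}\asymp\min\{1,\|z-p\|/\ell\},
$$

and $s\asymp\|z\|^2/\ell^2$ for $\|z\|\ge2\ell$. With $\varpi\le\|z\|^2$, this proves (1).

The radial derivative is $\varpi'(1-4\psi/(1+s)^2)$. The negative tangential gradient points toward $\theta$ and has size $\asymp\varpi'\psi'\sin\alpha/(1+s)$, where $\psi'=4(2\cos\alpha-1)_+$. Thus $\|\nabla\gamma_\ell\|/\varpi'$ is comparable to

$$
\Big|1-\frac{4\psi}{(1+s)^2}\Big|+\frac{\psi'\sin\alpha}{1+s}.
$$

This expression is continuous on $[0,\infty]\times[0,\pi]$ and vanishes only at $(s,\alpha)=(1,0)$. Near that point it is comparable to $|s-1|+\alpha$. This proves (2), and also (3) for $\beta=0$.

For general $\beta$ in (3), first suppose $|\cos\alpha|\ge0.9$. The two radial contributions then have the same sign, with sizes $\gtrsim\|z\|$ and $\gtrsim\beta$. Otherwise the tangential part is $\gtrsim\beta$, and the whole vector has norm at least $c\|z\|-\beta$. ∎

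### B.2 The hard function

Fix $1\le\nu\le c\kappa^{3/2}$ and integers $T_0,M\geq1$. Set

$$
J=\lceil\kappa/\nu\rceil,\qquad \ell=\max\{1,\nu/\kappa\},\qquad m_k^2=(1-\ell/\kappa)^{k-1},\qquad V_k=\kappa m_k^2 .
$$

Then $J/\ell\asymp\kappa/\nu$, and at least one of $J,\ell$ equals $1$.

Choose absolute constants

$$
1\gg\zeta\gg\eta\gg\varepsilon_1\gg\varepsilon_2\gg\varepsilon_3\gg\varepsilon_4,
$$

each small enough in terms of its predecessors. By the choice of $c$ and $\kappa_0$, we may take $\ell/\sqrt\kappa$ smaller still. Let $T=T_0+\lceil(\kappa/\ell)\log(1/\eta)\rceil$.

The keys are $\theta_0,\dots,\theta_{JT}$ and $\alpha_1,\dots,\alpha_M$. The variables $X=(x,u)$ and $Y=(y,v)$ consist of blocks in $\mathbb R^d$:

- $x_k$, for $k\le T$, has key $\theta_{kJ}$;
- $y_{k,i}$, for $0\le i\le2J$, has key $\theta_{k,i}=\theta_{(k-1)J+\min\{i,J\}}$;
- $u_i$ and $v_i$, for $i\le M$, have key $\alpha_i$.

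We use the standard norm on $X$. On $Y$ we use the Euclidean norm

$$
\|Y\|^2=\kappa\Big[\|v\|^2+\sum_km_k^2\Big(\|y_{k,0}\|^2+J^{-2}\sum_{i\ge1}\|y_{k,i}\|^2\Big)\Big], \tag{8}
$$

which amounts to a fixed rescaling of coordinates.

**Levels.** Let $G(x)=\sum_km_k^2\gamma_\ell(x_k/m_k)$, with minimizer $(p_1,\dots,p_T)$. Each point $(p_1,\dots,p_{k-1},0,\dots,0)$ is critical for $G$. The tilt $F_k$ below removes this critical point, and $\rho_k$ marks its neighborhood:

$$
F_k=m_k^2\,\tau(x_k/m_k)\;\omega\Big(\frac{100\|x_{<k}-p_{<k}\|}{\ell m_k}\Big)\,\omega\Big(\frac{G/V_k-1}{\eta}\Big),
$$

$$
\rho_k=\ell\;\omega\Big(\frac{9\|x_{\le k}-(p_{<k},0)\|}{\ell m_k}\Big)\,\omega\Big(\frac{G/V_k-1}{2\eta}\Big)\,\omega\Big(\frac{V_k}{2G}\Big).
$$

Both vanish unless $\|x_{\le k}-(p_{<k},0)\|\le2\ell m_k/9$. These regions are disjoint, since $\|p_k\|\ge\ell m_k/2$. On the support of $F_k$, we have $\rho_k=\ell$ whenever $G\ge V_k/2$.

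**Chains.** The tilt $F_k$ will be visible only after the opponent has traversed a chain in $y_k$. Dropping the index $k$ from $y$, define the links

$$
L_1(y)=-\langle\theta_{k,1},y_1\rangle\big[\omega(\|y_1\|/(2\ell))-\omega(4\|y_1-\theta_{k,1}\|)\big],
$$

$$
L_i(y)=\omega(4\|y_{i-1}-\theta_{k,i-1}\|)\,\tau(y_i)\qquad(2\le i\le2J).
$$

With $t=\omega(4b(y_0/\ell-\theta_{k,0}))$, put

$$
h_k^0=\frac{t^2}J\sum_{i=1}^{2J}\gamma_1(y_i/t),\qquad h_k^1=\frac{t^2}J\sum_{i=1}^{2J}L_i(y/t),
$$

$$
E_k=b(y_0-\rho_k\theta_{k,0})+h_k^0,\qquad P_k=\rho_k^2\sqcap E_k .
$$

Since $|L_i(y)|\lesssim\gamma_1(y_i)$, we have $|h_k^1|\lesssim h_k^0$.

**Decoys.** While $F_k$ is hidden, the PL condition still requires a gradient for the minimizer. The variables $u$ supply one that reveals nothing about the keys $\theta_j$. Let

$$
Q=\sum_iQ_i,\qquad Q_i=r(u_i)^2\sqcap b\big(v_i-r(u_i)\alpha_i\big).
$$

For level $k$, let $s_0=1$, $s_i=r(v_i)^2/(\varepsilon_4m_k)^2$ and $S_i=\sum_{j=i}^Ms_j$. Define

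$$
e_i^2=m_k^2\Big(\frac1{1+S_i}-\frac1{1+S_{i-1}}\Big),\qquad Z_k=\sum_{i=1}^Me_i^2\,\tau(u_i/e_i).
$$

Thus $v_i$ can cancel the gain from $u_i$, but doing so tilts $u_{i+1}$. Note that $\sum_ie_i^2\le m_k^2$.

By (S1)–(S3), $Q$ is smooth. So $\|\nabla_uQ\|\le C_0\sqrt Q\le C_0\|u\|$ for an absolute $C_0\ge2$.

To confine $u$, put $\Phi=G\,\phi_1(\|u\|^2/G)$. Here $\phi_1(0)=0$, and $\phi_1'$ equals $\zeta$ on $[0,\zeta]$, equals $C_0$ beyond $\zeta+\zeta^2$, and is linear in between. Then

$$
\partial_G\Phi\ge-2C_0\zeta,\qquad \Phi\ge C_0(\|u\|^2-2\zeta G).
$$

**Half of the game.** Let $(\bar X,\bar Y)$ be a second copy of the variables with the same keys, and let $\bar G=G(\bar x)$. Define

$$
\sigma_k=\chi(2s_M)+\chi\Big(\frac{1-\bar G/V_k}{\eta}-1\Big),\qquad \hat P_k=\big(\sqrt{P_k}-\ell\sigma_k\big)_+^2 .
$$

This switches the chain off if the decoys are exhausted or the second copy is ahead. Since $P_k\le\rho_k^2\le\ell^2$,

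$$
\hat P_k>0\ \Longrightarrow\ s_M<\tfrac12,\quad V_k/4\le G\le2V_k,\quad G\le e^{7\eta}\bar G. \tag{9}
$$

Now set

$$
A=G+\Phi-Q+\sum_k\Big[\varepsilon_1\omega(10\hat P_k)F_k-m_k^2\hat P_k+\varepsilon_3\big(1-\omega(\hat P_k/\varepsilon_2)\big)Z_k\Big],
$$

$$
A^*=G+\Phi+\varepsilon_1\sum_kF_k,\qquad h=\sum_ib(v_i)+\sum_km_k^2\big[b(y_{k,0})+h_k^0+\varepsilon_1h_k^1\big].
$$

The function $A^*$ depends only on $X$, and $h\ge0$ depends only on $Y$.

At most one bracket in $A$ is nonzero. Its derivative in $\hat P_k$ lies in $[-2m_k^2,-m_k^2/2]$. Also $|F_k|\lesssim G$ and $m_k^2\hat P_k\le4\ell^2G/\kappa$. Therefore

$$
A^*-A\asymp Q+\sum_km_k^2\hat P_k,\qquad G/2+\|u\|^2\le A\le A^*\lesssim G+\|u\|^2,\qquad \frac{\partial A}{\partial\bar G}\le0. \tag{10}
$$

**The game.** Let $a_1=1-\zeta^2$. Choose a convex, piecewise quadratic $C^1$ function $\phi_2$ on $[0,\infty)$ with

$$
\phi_2(s)=s\ \text{ for }s\ge a_1,\qquad \phi_2(0)\ge a_1e^{-\eta},\qquad \phi_2'(0)>0.
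$$

Put $R=G\,\phi_2(A/G)$. Since $A^*\ge(1-C\varepsilon_1)G\ge a_1G$,

$$
A\le R\le A^*,\qquad R\ge a_1e^{-\eta}G,\qquad \partial_AR\asymp1,\qquad \partial_GR\ge0. \tag{11}
$$

A bar denotes the same quantity with the two copies exchanged. The minimizer controls $(X,\bar Y)$, the maximizer controls $(\bar X,Y)$, and

$$
f=\xi R-(1-\xi)\bar R-h+\bar h,\qquad \xi=\chi\Big(\frac12+\frac{\log(R/\bar R)}{32\eta}\Big).
$$

**Components.** Let $j=(k-1)J+i$ with $1\le i\le J$. The link $L_i$ of level $k$ is linear in $\theta_j$, where for $i=1$ we take only the first term of the bracket. Write the contribution of this link to $-h+\bar h$ as $\langle\theta_j,\Lambda_j\rangle$. The map $\Lambda_j$ involves only earlier keys.

Each of the $N$ components receives *shares* $\hat\theta_j$ of norm $O(\nu)$, whose average over components is $\theta_j$. The component is

$$
f+\sum_j\langle\hat\theta_j-\theta_j,\Lambda_j\rangle . \tag{12}
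$$

These components average to $f$.

### B.3 Smoothness

**Lemma 4.** *Every component (12) is smooth, uniformly in $\kappa,\nu,T,M,d$.*

*Proof.* *Chains.* We have $\dot t^2+|\ddot t|\lesssim\|\dot y_0\|^2/\ell^2$. Rule (S3) applies to

$$
t^2\gamma_1(z/t)=t^2+\|z\|^2-4\psi\cdot(t^2\sqcap\|z\|^2)
$$

and to the links. The first term of $t^2L_1(y/t)$ has the form $\ell t^2p(y_1/(\ell t))$ with a fixed compactly supported $p$. Its second derivative is therefore $O((\|\dot y_0\|^2+\|\dot y_1\|^2)/\ell)$.

Each block $y_i$ with $i\geq 1$ occurs in at most two links. By (8), $h$ and $m_k^2h_k^0$ are $O(J/\kappa)$-smooth. Since $J=1$ or $\ell=1$, the sum in (12) has smoothness constant $O(\nu J/(\ell\kappa))=O(1)$.

*Switches.* By (S1), (8) and $\ell\le\sqrt\kappa$, the functions $\rho_k/\ell$ and $\sigma_k$ have first derivatives $O(1/(\ell m_k))$ and second derivatives $O(1/(\ell m_k)^2)$. So $m_k^2P_k$ is smooth by (S2) and (S3). Then $m_k^2\hat P_k$ is smooth by (S1) and $\sqrt{P_k}\le\ell$.

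*Decoys.* We have $e_i=m_k\sqrt{s_{i-1}}\,[(1+S_{i-1})(1+S_i)]^{-1/2}$, and each $m_k^2S_i$ is smooth. By (S1),

$$
\dot e_i^2+e_i|\ddot e_i|\lesssim\|\dot v_{i-1}\|^2+e_i^2/m_k^2\qquad(\dot v_0=0).
$$

The right sides sum to $O(1)$, so $Z_k$ is smooth by (S3).

*Assembly.* Both $F_k$ and $Z_k$ are smooth, with size $O(m_k^2)$ and gradient $O(m_k)$. Their coefficients in $A$ have first and second derivatives $O(1/m_k)$ and $O(1/m_k^2)$. The brackets have disjoint supports. Finally, (S2) covers $\Phi$, $R$ and $\xi R-(1-\xi)\bar R$. ∎

### B.4 The two-sided PL condition

**Lemma 5.** *For every number $0\le w\lesssim1$,*

$$
\kappa\|\nabla_Y(h-wA)\|^2\gtrsim h+w^2(A^*-A).
$$

*Proof.* Fix a level $k$. The variable $y_k$ enters $A$ only through $E_k$. Let

$$
W=-\frac{w}{m_k^{2}}\frac{\partial A}{\partial E_k}\asymp w\,\frac{\partial\hat P_k}{\partial P_k}\frac{\partial P_k}{\partial E_k},
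$$

with $W=0$ if $\hat P_k=0$. With $W$ frozen, the gradient in $y_k$ is $m_k^2$ times that of

$$
b(y_0)+W\,b(y_0-\rho_k\theta_{k,0})+\frac{t^2}{J}\,\Pi(y/t),\qquad \Pi(y)=\sum_{i=1}^{2J}\big[(1+W)\gamma_1(y_i)+\varepsilon_1L_i(y)\big].
$$

*The chain blocks.* The gradient of the links in a block $y_i$ is $O(1)$, and it vanishes when $\|y_i-\theta_{k,i}\|\le1/4$. By Lemma 3, every nonempty block therefore satisfies $\|\nabla_i\Pi\|^2\gtrsim\gamma_1(y_i)$.

If some block is empty, let $i$ be the first one. There are two possibilities.

- If $i=1$ or $\|y_{i-1}-\theta_{k,i-1}\|\le1/4$, then Lemma 3(3) gives $\|\nabla_i\Pi\|\gtrsim\varepsilon_1$.
- Otherwise $\|\nabla_{i-1}\Pi\|\gtrsim1$.

Hence $\|\nabla\Pi\|^2\gtrsim J^{-1}\sum_i\gamma_1(y_i)$. By (8), the chain blocks contribute $\gtrsim m_k^2h_k^0$ to $\kappa\|\nabla_Y(h-wA)\|^2$. For $t=0$ this is immediate, since then $h_k^0=J^{-1}\sum_i\|y_i\|^2$.

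*The block $y_0$.* The $t$-derivative of the $i$-th term of $t^2\Pi(y/t)$ is $O(\|y_i-t\theta_{k,i}\|)$. So the dependence through $t$ contributes $O(\sqrt{h_k^0})$, which the chain blocks already control. Applying Lemma 2(1) to the other two terms shows that level $k$ contributes at least a constant times

$$
m_k^2\big[h_k^0+b(y_0)+W^2E_k\big].
$$

Now use Lemma 2(2) and the identity $\hat P_k=(\partial\hat P_k/\partial P_k)^2P_k$. The contribution is $\gtrsim m_k^2[h_k^0+b(y_0)+w^2\hat P_k]$.

*The blocks $v_i$.* By Lemma 2(1) and (2), the derivative of $b(v_i)+wQ_i$ along $\mathbf d$ is at most $-c(\sqrt{b(v_i)}+w\sqrt{Q_i})$. The dependence through $\sigma_k$ has the same sign.

The dependence through $Z_k$ contributes a vector of norm $O(wm_k)$, and only when $\hat P_k\ge\varepsilon_2$. Its square is thus controlled by the contribution of level $k$. Summing and using (10) completes the proof. ∎

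**Lemma 6.** *For every number $a\ge0$, either $\kappa\|\nabla_X(A+aG)\|^2\gtrsim A^*$, or*

$$
A\le a_1G\quad\text{and}\quad G\le e^{7\eta}\bar G. \tag{13}
$$

*Proof.* By (9),

$$
\nabla_uA=2\phi_1'u-\nabla_uQ+O(\sqrt{G/\kappa}). \tag{14}
$$

If $\|u\|^2\ge(\zeta+\zeta^2)G$, then $\phi_1'=C_0$ and $\|\nabla_uA\|^2\gtrsim\|u\|^2\gtrsim A^*$. Assume from now on that $\|u\|^2<(\zeta+\zeta^2)G$, so $A^*\asymp G$.

*Case 1: every $\hat P_k\le2\varepsilon_2$.* By (S1) and (9), the dependence through $\hat P_k$ contributes $O(\sqrt{\varepsilon_2G/\kappa})$ to the $x$-gradient, with a constant depending only on $\eta$. The rest of the $x$-gradient is

$$
q=a'\nabla G+\varepsilon_1\sum_k\nabla F_k,\qquad a'\ge1/2 .
$$

Here the last factor of $F_k$ is frozen, and its derivative is absorbed in $a'$. Since $\varepsilon_2\ll\varepsilon_1$, it suffices to prove $\kappa\|q\|^2\gtrsim G$ with a constant independent of $\varepsilon_2$.

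Call $x_j$ empty if $x_j/m_j$ is empty.

- In a nonempty block, the tilts contribute $O(\varepsilon_1\|x_j-p_j\|/\ell)$. So Lemma 3 gives $\|q_j\|\gtrsim\|x_j-p_j\|/\ell$.
- In an empty block, they contribute $-\beta_jm_j\theta_{jJ}$ with $\beta_j\ge0$. So $\|q_j\|\gtrsim\|x_j\|+\beta_jm_j$.

If no block is empty, then $G\lesssim\ell\|q\|^2$ and we are done. Otherwise let $k$ be the first empty block. Lemma 3(1) and $\sum_{j\ge k}\ell m_j^2\le V_k$ give

$$
G\le V_k+C\ell\|q\|^2.
$$

This settles the case $G\ge(1+\eta)V_k$. For smaller $G$, either $\beta_k=\varepsilon_1$ or $\|x_{<k}-p_{<k}\|\ge\ell m_k/100$. Both give $\|q\|^2\gtrsim m_k^2\gtrsim G/\kappa$.

*Case 2: some $\hat P_k>2\varepsilon_2$, and $\phi_1'\le10^{-3}$.* The coefficient of $Z_k$ is $\varepsilon_3$. Write $\hat u_i=u_i/\|u_i\|$. By Lemma 2(3),

$$
\nabla_{u_i}A=\big(2\phi_1'\|u_i\|+\beta/8\big)\hat u_i-\beta\alpha_i+\varepsilon_3e_i\nabla\tau(u_i/e_i)+O(r(v_i)),
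$$

where $\beta\ge r(u_i)/25$, and $\beta=0$ if $r(u_i)=0$.

For any $\beta'\ge0$,

$$
\big\|(2\phi_1'\|u_i\|+\beta/8)\hat u_i-(\beta+\beta')\alpha_i\big\|\ge\zeta\|u_i\|+\beta'/2. \tag{15}
$$

Indeed, if $\cos u_i\le1/2$, the norm is at least half the sum of the two coefficients. Otherwise $\beta\ge3\|u_i\|/200$, and the triangle inequality suffices.

If $\|u_i\|\le e_i/20$, apply (15) with $\beta'=\varepsilon_3e_i$. Otherwise apply it with $\beta'=0$, and use $\varepsilon_3\ll\zeta$ to absorb the tilt. In both cases,

$$
\|\nabla_{u_i}A\|\ge\varepsilon_3e_i/2-Cr(v_i).
$$

By (9), $S_M<1/2$, while $S_0\ge1$. Let $i\geq1$ be the first index with $S_i<1$. Then

$$
\sum_{j\ge i}e_j^2=m_k^2\Big(\frac1{1+S_M}-\frac1{1+S_{i-1}}\Big)\ge\frac{m_k^2}6,\qquad \sum_{j\ge i}r(v_j)^2\le\varepsilon_4^2m_k^2 .
$$

Since $\varepsilon_4\ll\varepsilon_3$, we get $\|\nabla_uA\|^2\gtrsim m_k^2\gtrsim G/\kappa$.

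*Case 3: some $\hat P_k>2\varepsilon_2$, and $\phi_1'>10^{-3}$.* Now $\|u\|^2\ge\zeta G$. If $\|\nabla_uQ\|\le10^{-3}\|u\|$, then (14) gives $\|\nabla_uA\|^2\gtrsim G$.

Otherwise $Q\ge10^{-6}C_0^{-2}\zeta G$, whereas $\Phi\le(1+C_0)\zeta^2G$. Hence

$$
A\le G+\Phi-Q+O(G/\kappa)\le(1-\zeta^2)G .
$$

Together with (9), this is (13). ∎

**Lemma 7.** *The function $f$ satisfies Assumption 1 with $\mu\gtrsim1/\kappa$. Moreover, $g=A^*+\bar h$, $f^*=0$ and $\mathcal G(0)\le2\kappa$.*

*Proof.* By antisymmetry it suffices to treat the maximizer. Let $\Xi=\kappa\|\nabla_{(\bar X,Y)}f\|^2$. We claim that

$$
0\le A^*+\bar h-f=(A^*-R)+(1-\xi)(R+\bar R)+h\lesssim\Xi. \tag{16}
$$

If $R=\bar R=0$, this is Lemma 5 with $w=0$. Otherwise, let $w$ and $-\bar w$ be the partial derivatives of $\xi R-(1-\xi)\bar R$ in $R$ and $\bar R$. By (7), $\sqrt\xi\lesssim w\lesssim1$ and $\bar w\gtrsim\sqrt{1-\xi}$. Lemma 5 and (11) give

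$$
\Xi\gtrsim h+\xi(A^*-R). \tag{17}
$$

This proves (16) if $\xi=1$.

If $\xi<1$, then $A^*\lesssim R\le e^{16\eta}\bar R$. It remains to prove $\Xi\gtrsim(1-\xi)\bar R$.

By the signs in (10) and (11),

$$
-\nabla_{\bar X}f=\bar w\,(\partial_{\bar A}\bar R)\,\nabla_{\bar X}(\bar A+a\bar G)\qquad\text{for some }a\ge0 .
$$

The first alternative of Lemma 6 gives the required bound. In the second alternative,

$$
\bar R\le a_1\bar G\le a_1e^{7\eta}G\le e^{8\eta}R,
$$

so $\xi\ge\chi(1/4)$. Also $R\le e^{16\eta}\bar R\le a_1e^{23\eta}G$. Since $\eta,\varepsilon_1\ll\zeta$, it follows that $A^*-R\gtrsim G\gtrsim\bar R$. Now (17) finishes the proof of (16).

As in [21], smoothness and (16) imply that gradient ascent reduces $A^*+\bar h-f$ geometrically, with summable steps. So the maximum is attained and equals $A^*+\bar h$, and (16) is the PL inequality.

This maximum is zero at $x=(p_1,\dots,p_T)$, $u=0$, $\bar Y=0$. Antisymmetry then gives a saddle point of value $0$. Finally, $\mathcal G(0)=2G(0)\le2\kappa$. ∎

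### B.5 What a query reveals

**Lemma 8.** *Let $1\le j\le JT_0$ and $1\le j'\le M$. Suppose that, in both copies, every block with key in $\theta_{\ge j}$ or $\alpha_{\ge j'}$ misses its key. Then the value and gradient of a component at that point are given by a formula involving only $\theta_{<j}$, $\alpha_{\le j'}$ and the component's shares $\hat\theta_{\le j}$.*

*Proof.* On a block $z$ that misses its key, $r^2=0$, $b=\|z\|^2$ and $\gamma_\ell=\ell+\varpi$. These identities also hold for gradients, including at $z=0$, where the differences are $O(\|z\|^2)$.

The following terms therefore vanish together with their gradients:

- $Q_i$ and $s_i$ for $i\ge j'$;
- the terms of each $Z_k$ with index $i>j'$;
- every link whose preceding block has key in $\theta_{\geq j}$, and in particular $\Lambda_i$ for $i>j$;
- the second term of $L_1$, when its key is in $\theta_{\ge j}$.

Let $k=\lceil j/J\rceil$. Since $x_k$ misses its key, $\|x_k-p_k\|\ge0.49\,\ell m_k$. So the brackets of $A$ with index above $k$ vanish near the point.

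The only remaining appearances of $\theta_{\ge j}$ are $\langle\theta_j,\Lambda_j\rangle$ and $\omega(10\hat P_k)F_k$, together with the barred copy of the latter. In (12), the first is replaced by $\langle\hat\theta_j,\Lambda_j\rangle$.

For the second, note that

$$
G,\bar G\ge\ell\sum_{i=k}^Tm_i^2\ge(1-\eta)V_k. \tag{18}
$$

Hence $\sigma_k=0$, and $\rho_k=\ell$ on the support of $F_k$. On that support there are two cases.

- If $t<1$, then $E_k\ge b(y_0-\ell\theta_{k,0})\ge\ell^2/4$.
- If $t=1$, the blocks $y_{k,J},\dots,y_{k,2J}$ miss $\theta_{kJ}$, so $E_k\ge h_k^0\ge1$.

In both cases $\hat P_k\ge1/5$. So $\omega(10\hat P_k)$ and its gradient vanish. The barred term is treated identically. ∎

### B.6 Completing the proof

Take $\nu^2$ to be an integer dividing $d$. Draw the keys $\alpha_i$ independently and uniformly. Let each $\theta_j$ be $1/\nu$ times the concatenation of $\nu^2$ independent uniform unit vectors, called *pieces*. The key $\theta_0$ is public.

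Suppose a unit vector is chosen with knowledge of at most $\nu^2/256$ pieces of $\theta_j$. The known pieces contribute at most $1/16$ to its inner product with $\theta_j$. The others contribute a centered variable of variance at most $1/d$. So the vector misses $\theta_j$ with probability at least $1-256/d$. The same bound holds for an unknown $\alpha_i$.

Fix an algorithm, and let $M$ exceed its total number of queries. In an *ideal run*, the $j'$-th query is assigned an index $j\le JT_0$. It is answered by the formula of Lemma 8, whether or not the hypothesis holds.

Each assignment below ensures that the query depends only on the algorithm's coins, on $\alpha_{<j'}$, on $\theta_{<j}$, and on at most $\nu^2/256$ exposed pieces of $\theta_j$. The same holds for the output, provided its index is at most $JT_0$.

For large $d$, a union bound then shows that, with probability at least $1/2$, every query and the output satisfy the hypothesis of Lemma 8. On this event the real run equals the ideal run. By (10), (18) and Lemma 7, the output has

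$$
g-f^*\ge G/2\ge V_{T_0}/4 .
$$

For some fixed keys, the expected error is therefore at least $m_{T_0}^2\mathcal G(0)/16$.

Let $T_0$ be the largest integer with $m_{T_0}^2>16\epsilon/\Delta$. Then

$$
JT_0\asymp\frac{\kappa^2}{\nu}\log\frac\Delta\epsilon,
$$

and the algorithm fails unless its budget allows the index to exceed $JT_0$. We apply this in three ways.

**(a) The term $\kappa^2\min\{\sqrt N,\kappa^{3/2}\}/K$.** Take $\nu^2=\lfloor\min\{N,c^2\kappa^3\}\rfloor$. Form $\nu^2$ disjoint groups of $n'=\lfloor N/\nu^2\rfloor$ components. In group $l$, let $\hat\theta_j$ be $N/n'$ times the projection of $\theta_j$ onto its $l$-th piece. The remaining components get zero. These shares average to $\theta_j$ and have norm at most $2\nu$.

Start with $j=1$. Each answer exposes at most one piece of $\theta_j$. Once more than $\nu^2/256$ pieces are exposed, expose the rest and increase $j$. Exceeding $JT_0$ takes at least

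$$
JT_0\nu^2/256\gtrsim\kappa^2\nu\log(\Delta/\epsilon)
$$

queries. A computation step makes at most $K$ of them.

**(b) The term $\kappa^2$.** Take $\nu=1$ and $\hat\theta_j=\theta_j$. Assign index $j$ to every query of the $j$-th computation step. At least $JT_0\gtrsim\kappa^2\log(\Delta/\epsilon)$ steps are needed.

**(c) Rounds.** Take $\nu=1$, and let $\mathcal H_j$ alternate between the two distant sets of workers. Workers in $\mathcal H_j$ get $\hat\theta_j=(K/|\mathcal H_j|)\theta_j$, and all others get zero. For a worker $o$, put

$$
t_j(o)=(j-1)D'+\min\{\operatorname{dist}(o,\mathcal H_j),D'\}.
$$

This is nondecreasing in $j$ and changes by at most one between neighbors.

After $s$ rounds, assign to the queries of $o$ the least $j$ with $t_j(o)>s$. Then $o\notin\mathcal H_j$. Indeed, $o\in\mathcal H_j$ would imply $t_j(o)=t_{j-1}(o)$ for $j\ge2$, and $t_1(o)=0$ for $j=1$.

So $\hat\theta_j=0$ at this worker, and its answers do not involve $\theta_{\ge j}$. By induction, its state after $s$ rounds involves only those $\theta_i$ with $t_i(o)\le s$, whatever messages are sent. Hence at least

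$$
(JT_0-1)D'\gtrsim D'\kappa^2\log(\Delta/\epsilon)
$$

rounds are needed.

**(d) The terms $n$ and $n/\log(2N)$.** These follow from [11, Theorem 3.3]. For completeness, here is a version of its two-scale construction in our notation.

Take $\nu^2=N$, $\rho_1=1$ and $\rho_{j+1}=\varepsilon_1\rho_j/(8\nu)$. Let

$$
f=\|x\|^2-\|y\|^2+\sum_{j=1}^{T'}\langle\theta_j,\Lambda_j\rangle,\qquad 
\Lambda_j=-8\rho_{j+1}\,\omega\big(\|x_{j-1}/\rho_j-4\theta_{j-1}\|\big)\,\omega(\|x_j\|/\rho_j)\,x_j,
$$

with the first cutoff omitted for $j=1$.

The sum is $O(\varepsilon_1/\nu)$-smooth. So $f$ is strongly convex in $x$, and the components (12) are smooth. The minimizer is $x_j=4\rho_{j+1}\theta_j$. Thus $\mathcal G(0)\asymp\rho_2^2$, and the error is $\gtrsim\rho_{T'+1}^2$ as long as $x_{T'}$ misses $\theta_{T'}$.

The map $\Lambda_j$ vanishes near any point where $x_{j-1}$ misses $\theta_{j-1}$. Argument (a) therefore applies with $T'\asymp1+\log(\Delta/\epsilon)/\log(2N)$. It gives $\Omega(NT')$ queries, that is, $\Omega(nT')$ computation steps.

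Part (c) proves the second claim of Theorem 2. The largest of the bounds in (a), (b) and (d) is at least a third of their sum, which proves the first. ∎
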